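# ARMA Estimators of Growing Order for Densities With Regularly Varying or Holomorphic Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hart showed that a suitably tuned ARMA density estimator with one autoregressive factor can beat the best window-type cosine series estimator by a constant factor in mean integrated squared error (MISE). We construct one data-driven ARMA estimator, of growing autoregressive order, for which the ratio of the two MISEs tends to zero whenever the Fourier coefficients are regularly varying with index $-\rho$, $\rho>1/2$. If the coefficients are values of a function that is holomorphic and $O(|z|^{-\rho})$ in a sector of half-angle $\theta<\pi/2$, and $\rho>1$, its MISE is at most $(f(0)+o(1))(\log n)^2/\{4\pi\theta(2\rho-1)n\}$. Near a positive density this is the exact local minimax risk. Both results extend to two singular endpoints. For densities bounded away from zero whose coefficients are holomorphic in this sense and asymptotic to $Kj^{-\rho}$, $K>0$, we also find the exact local minimax risk, of order $(\log n)^3/n$, when $\rho=1$, and the rate $n^{-2+1/\rho}$ when $1/2<\rho<1$. The last rate is attained with $\rho$ and $\theta$ known.

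*Key words and phrases.* Density estimation, Fourier series, regular variation, rational approximation, local minimax risk.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a square integrable density $f$ on $[0,\pi]$. Write $\phi_j=\int_0^\pi f(x)\cos jx\,dx$ and $J(\hat f,f)=E\int_0^\pi(\hat f-f)^2$. A window-type estimator multiplies each empirical cosine coefficient by a nonrandom weight. By Watson (1969), the smallest MISE obtainable in this way, even with weights depending on $f$, is

$$J_{n,opt}=\frac2\pi\sum_{j\ge1}\frac{\phi_j^2\operatorname{var}(\cos jX_1)}{\operatorname{var}(\cos jX_1)+n\phi_j^2}.\tag{1.1}$$

We compare (1.1) with the MISE of estimators of the ARMA form

$$\Big(\hat\beta_0+2\sum_{j=1}^{m+p}\hat\beta_j\cos jx\Big)\Big/\prod_{k=1}^p|1-a_ke^{ix}|^2.\tag{1.2}$$

Hart (1987, 1988) introduced the case $p=1$, following work on approximation by Hart and Gray (1985). Theorem 5 of the 1987 report shows that his estimator beats the truncated series when $\phi_j$ is regularly varying. Theorem 6 shows that it beats (1.1) when $f^{(2k)}$ is square integrable and the endpoint behavior of $f$ gives $|\phi_j|\sim Kj^{-2k}$. For $k=1$ the limiting ratio is 0.77 in the report and about 0.63 in the published version. The rate of convergence is that of (1.1), and the smoothing parameters in these theorems depend on $f$.

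Later work improved on series estimators in several ways. Blockwise shrinkage imitates the best blockwise constant window and is sharp minimax over Sobolev and analytic classes (Efromovich 1999, 2008). For analytic classes the exact risk is of order $(\log n)/n$; see also Golubev, Levit and Tsybakov (1996). Adding polynomials to a trigonometric basis removes boundary bias when the function is smooth up to the boundary (Eubank and Speckman 1990, Efromovich 1999). Wavelet thresholding has better worst-case rates than linear methods over certain Besov balls (Donoho, Johnstone, Kerkyacharian and Picard 1996).

The present paper replaces Hart's constant by zero. This is done for every density with regularly varying coefficients of index $-\rho<-1/2$, by one estimator that uses no knowledge of $f$. We then show that the same estimator attains the exact local minimax constant, at densities bounded away from zero, in classes with holomorphic coefficients and $\rho\ge1$. These classes allow algebraic singularities at the endpoints. An upper bound of order $(\log n)^2/n$ is to be expected there from root-exponential approximation (Newman 1964, Burchard and Höllig 1985). To our knowledge, the exact constants, the matching lower bounds and their adaptive attainment are new.

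Section 2 defines the estimator, and Section 3 gives general results on its MISE. Regularly varying coefficients are treated in Section 4, smooth densities in Section 5, and holomorphic coefficients in Section 6. Section 7 contains closing remarks. Two estimates for Blaschke products are proved in the Appendix. Throughout, $L=\log n$, and $c,C$ are positive constants that do not depend on $n$.

## 2. The Proposed Estimator

Identify a sequence $(y_j)_{j\ge1}\in\ell^2$ with the function $\sum y_jz^{j-1}$ in the Hardy space $H^2$. For a finite list $A$ of points of the open unit disc, with repetitions allowed, put

$$B_A(z)=\prod_{a\in A}\frac{z-a}{1-\bar az},\qquad \mathcal K_A=\Big\{P(z)\Big/\prod_{a\in A}(1-az):\ \deg P<|A|\Big\}.$$

Then $\mathcal K_A$ is the orthogonal complement of $B_{\bar A}H^2$, and it grows with $A$.

If $A$ is invariant under conjugation, $\mathcal K_A$ has an orthonormal basis $T_1,\dots,T_{|A|}$ with real coefficients. For real $A$ one may use the classical Takenaka–Malmquist functions

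$$T_k(z)=\frac{(1-a_k^2)^{1/2}}{1-a_kz}\prod_{l<k}\frac{z-a_l}{1-a_lz}.$$

The functions $e_k(x)=(2/\pi)^{1/2}\operatorname{Re}\{e^{ix}T_k(e^{ix})\}$ are orthonormal on $[0,\pi]$ and have integral zero. Denote their span by $V_A$, and define

$$\hat f_{n,A}=\frac1\pi+\sum_k\Big(\frac1n\sum_{i=1}^ne_k(X_i)\Big)e_k.\tag{2.1}$$

If $A$ consists of $m$ zeros and $p$ other real points, (2.1) has the form (1.2). Hart extrapolates the tail of the series from the $m$th empirical coefficient alone, whereas (2.1) estimates the tail by projection.

For $U>0$ and an integer $p\ge0$, let $\mathcal C(U,p)$ be the list of points

$$\tanh(u_k/2),\qquad u_k=U\big(1-\sqrt{k/p}\big),\quad 0\le k<p.\tag{2.2}$$

This spacing is the tapered exponential clustering of rational approximation theory; see Trefethen, Nakatsukasa and Weideman (2021). Its use together with a polynomial part is studied by Herremans, Huybrechs and Trefethen (2023) and by Xiang, Xiang, Yang and Zhong (2026). Our lists are

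$$A=\{m\text{ zeros}\}\cup\mathcal C(U_0,p_0)\cup\big(-\mathcal C(U_1,p_1)\big).\tag{2.3}$$

Put $q=2+\lfloor\log\log n\rfloor$. Let $\mathcal A_n$ be the family of lists (2.3) in which $m\le n$ is a power of 2, $U_i=\beta_iL$ and $p_i=\lceil\gamma_iU_i^2\rceil$, where $\beta_i\in(0,2]$ and $\gamma_i\in[0,q]$ are multiples of $1/q$. Thus $|\mathcal A_n|\le Cq^6L$.

We select $A$ by a hold-out version of the cross-validation of Rudemo (1982) and Bowman (1984). Let $\ell=\lceil n/q\rceil$ and $n'=n-\ell\sim n$. The proposed estimator $\tilde f_n$ is the member of $\{\hat f_{n',A}:A\in\mathcal A_n\}$ that minimizes

$$\|g\|^2-\frac2\ell\sum_{i>n'}g(X_i),\tag{2.4}$$

with ties broken in a fixed order.

## 3. Mean Integrated Squared Error of $\hat f_{n,A}$ and $\tilde f_n$

Let $P_a(x)=(1-|a|^2)/|e^{ix}-a|^2$ and $\Lambda_A=\sum_{a\in A}(1+|a|)/(1-|a|)$, so that $\sum_{a\in A}P_a\le\Lambda_A$. For real $a$ put

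$$f[a]=\frac1\pi\int_0^\pi P_af=\frac1\pi\Big(1+2\sum_j\phi_ja^j\Big).$$

Write $g_t$ for the sequence $(t^{j-1})_{j\ge1}$. The first lemma rests on the classical kernel formula for $\mathcal K_A$. Ninness, Hjalmarsson and Gustafsson (1999) used that formula for variance calculations in system identification.

**Lemma 1.** *For any list $A$ and $|t|<1$,*

$$\operatorname{dist}(g_t,\mathcal K_A)=|B_A(t)|(1-|t|^2)^{-1/2}.\tag{3.1}$$

*If $A$ is invariant under conjugation, then*

$$\frac\pi2\sum_ke_k(x)^2\le\sum_k|T_k(e^{ix})|^2=\sum_{a\in A}P_a(x).\tag{3.2}$$

*If $A$ is real and $\Pi_A$ is the projection on $V_A$, then*

$$J(\hat f_{n,A},f)=\frac1n\Big(\sum_{a\in A}f[a]+\frac1\pi\int\omega_Af-\|\Pi_Af\|^2\Big)+\frac2\pi\operatorname{dist}^2(\phi,\mathcal K_A),\tag{3.3}$$

*where $|\omega_A(x)|\le\min(\Lambda_A,1/\sin x)$. The first term of (3.3), the variance, is at most $2n^{-1}\sum_af[a]$.*

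*Proof.* The function $g_t$ is the reproducing kernel of $H^2$ at $\bar t$. Its projection on $B_{\bar A}H^2$ therefore has the norm (3.1). If $A=\bar A$, the reproducing kernel of $\mathcal K_A$ is

$$\sum_kT_k(z)\overline{T_k(w)}=\frac{1-B_A(z)\overline{B_A(w)}}{1-z\bar w}.$$

Letting $w\to z=e^{ix}$ gives (3.2). Taking $w=\bar z$ gives $\sum T_k(z)^2=(1-B_A(z)^2)/(1-z^2)$, whose modulus is at most $1/\sin x$. Hence $\pi\sum e_k^2=\sum P_a+\omega_A$, where $\omega_A=\operatorname{Re}(z^2\sum T_k^2)$ obeys the stated bound. The integrated variance is $n^{-1}(\int f\sum e_k^2-\|\Pi_Af\|^2)$, and Parseval's identity gives the bias term. ∎

For $0<\theta<\pi/2$ let $S_\theta=\{z:|\arg(z-\tfrac12)|<\theta\}$. For $\Phi$ holomorphic on $S_\theta$ and real on the real axis, put

$$\|\Phi\|_{\theta,\rho}=\sup_{z\in S_\theta}|z|^\rho|\Phi(z)|.$$

Note that $\|\Phi\|_{\theta,\rho'}\le2^{\rho-\rho'}\|\Phi\|_{\theta,\rho}$ for $\rho'<\rho$. The next lemma is proved in the Appendix.

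**Lemma 2.** *Let $\rho>1/2$ be a noninteger and let $\gamma>(2\rho-1)/(4\pi\theta)$. There is a constant $C=C(\theta,\rho,\gamma)$ with the following property. If $U\ge1$, $p\ge\gamma U^2$, $m\ge CU$, and $A$ contains $m$ zeros and $\mathcal C(U,p)$, then*

$$\operatorname{dist}\big((\Phi(j))_{j\ge1},\mathcal K_A\big)\le C\|\Phi\|_{\theta,\rho}\,e^{-(\rho-1/2)U}.$$

The substitution $z\to-z$ gives the same bound for $(-1)^j\Phi(j)$ and $-\mathcal C(U,p)$. Suppose, then, that

$$\phi_j=\Phi_0(j)+(-1)^j\Phi_1(j)+r_j,\tag{3.4}$$

and that the two clusters in (2.3) satisfy the conditions of Lemma 2 with indices $\rho_0,\rho_1$. Since $\mathcal K_A$ contains all sequences that vanish for $j>m$,

$$\operatorname{dist}^2(\phi,\mathcal K_A)\le C\sum_{i=0}^1\|\Phi_i\|_{\theta,\rho_i}^2e^{-(2\rho_i-1)U_i}+3\sum_{j>m}r_j^2.\tag{3.5}$$

It remains to bound the cost of selecting $A$.

**Lemma 3.** *Let $v_n(f)=\sup\{\int h^2f:\|h\|=1,\ h^2\le n^2L^3\}$. There are absolute constants $C,n_0$ such that for $n\ge n_0$,*

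$$J(\tilde f_n,f)^{1/2}\le\min_{A\in\mathcal A_n}J(\hat f_{n',A},f)^{1/2}+C\{q^7L\,v_n(f)/n\}^{1/2}.$$

*Proof.* Fix $A$ and condition on the first $n'$ observations. For $A'\in\mathcal A_n$ let $h_{A'}$ be $\hat f_{n',A'}-\hat f_{n',A}$ divided by its norm, or zero if the two estimators coincide. This function lies in $V_{A\cup A'}$. Every list in $\mathcal A_n$ has $\Lambda\le n+2(4qL^2+1)n^2$, so (3.2) gives $h_{A'}^2\le n^2L^3$ for large $n$. Put

$$Z=\max_{A'}\Big|\ell^{-1}\sum_{i>n'}h_{A'}(X_i)-\int h_{A'}f\Big|.$$

Bounding the maximum of the squares by their sum gives $EZ^2\le|\mathcal A_n|v_n(f)/\ell$. Since $\tilde f_n$ minimizes (2.4),

$$\|\tilde f_n-f\|^2-\|\hat f_{n',A}-f\|^2\le2Z\|\tilde f_n-\hat f_{n',A}\|\le2Z\big(\|\tilde f_n-f\|+\|\hat f_{n',A}-f\|\big).$$

Thus $\|\tilde f_n-f\|\le\|\hat f_{n',A}-f\|+2Z$, and Minkowski's inequality completes the proof. ∎

## 4. Densities With Regularly Varying Fourier Coefficients

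Let $R$ be positive and regularly varying with index $-\rho$, $\rho>1/2$. We assume that

$$\phi_j=\{b_0+(-1)^jb_1+o(1)\}R(j),\qquad(b_0,b_1)\ne(0,0).\tag{4.1}$$

This includes the hypotheses of Theorems 4–6 of Hart (1987) and their alternating versions, in all of which $b_0b_1=0$.

We may take $R$ bounded away from $0$ and $\infty$ on compact subsets of $[1,\infty)$. Potter's bound then states that, for each $\varepsilon>0$,

$$R(y)/R(x)\le C\max\{(y/x)^{-\rho+\varepsilon},(y/x)^{-\rho-\varepsilon}\},\qquad x,y\ge1.$$

There are also integers $m_n=n^{1/(2\rho)+o(1)}$ with $2nR(m_n)^2\to1$. For these two facts see Bingham, Goldie and Teugels (1987), Theorems 1.5.6 and 1.5.12. The next lemma extends a calculation of Watson and Leadbetter (1963).

**Lemma 4.** *Under (4.1),*

$$J_{n,opt}\sim\frac{|b_0+b_1|^{1/\rho}+|b_0-b_1|^{1/\rho}}{4\rho\sin(\pi/2\rho)}\,\frac{m_n}n.$$

*Proof.* We have $\operatorname{var}(\cos jX_1)\to1/2$. Let $j/m_n\to t>0$ through integers of one parity, and let $b=b_0\pm b_1$ accordingly. Then $n$ times the $j$th summand of (1.1) tends to $\frac12b^2/(b^2+t^{2\rho})$. It is at most $\min(1,n\phi_j^2)$, so Potter's bound permits dominated convergence. Finally,
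$$\int_0^\infty\frac{b^2\,dt}{b^2+t^{2\rho}}=\frac{\pi|b|^{1/\rho}}{2\rho\sin(\pi/2\rho)}.\qquad∎$$

We first keep the autoregressive order fixed. Put $W_\rho=4\rho^2\sin(\pi/2\rho)/\{\pi(2\rho-1)\}$.

**Theorem 1.** *Suppose $\phi_j\sim R(j)$. Fix distinct positive $c_1,\dots,c_p$, and let $\Delta$ be the squared distance in $L^2(0,\infty)$ from $(1+y)^{-\rho}$ to the span of the $e^{-c_ky}$. Put $\kappa=\{(2\rho-1)\Delta\}^{1/(2\rho)}$. If $m\sim\kappa m_n$ and $A$ consists of $m$ zeros and the points $e^{-c_k/m}$, then*

$$J(\hat f_{n,A},f)/J_{n,opt}\to W_\rho\,\kappa.$$

*Proof.* Here $\Lambda_A=O(m)$, so $\|\omega_A\|=O(\sqrt m)$. Also $f[e^{-c_k/m}]=O(\sqrt m)$ by the Cauchy–Schwarz inequality. The variance in (3.3) is therefore $\{m/\pi+O(\sqrt m)\}/n$.

The quantity $\operatorname{dist}^2(\phi,\mathcal K_A)/\{mR(m)^2\}$ is the squared $L^2(0,\infty)$ distance from the step function $\phi_{m+\lceil my\rceil}/R(m)$ to the span of the functions $e^{-c_k\lceil my\rceil/m}$. By Potter's bound these functions converge in $L^2$ to $(1+y)^{-\rho}$ and $e^{-c_ky}$. The limits are linearly independent, so the squared distance tends to $\Delta>0$. Hence

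$$J(\hat f_{n,A},f)\sim\frac{m_n}{\pi n}(\kappa+\kappa^{1-2\rho}\Delta)=\frac{m_n}{\pi n}\,\frac{2\rho\kappa}{2\rho-1},$$

and Lemma 4 applies. ∎

By Hart's Theorem 4, the corresponding limit for his estimator with parameter $c$ is

$$W_\rho\{(2\rho-1)I_{\rho,c}\}^{1/(2\rho)}\Big(1+\frac1{2c}\Big)^{1-1/(2\rho)},\qquad I_{\rho,c}=\int_0^\infty\{(1+y)^{-\rho}-e^{-cy}\}^2dy.$$

For $p=1$ and $c_1=c$ we have $\Delta\le I_{\rho,c}$. So (2.1) is strictly better for every $\rho$ and $c$, with no change in the rational form. For $\rho=2$ and $c_1=1$, one finds $\Delta\approx0.00746$ and a limiting ratio of about 0.464.

With $c_k=k$, the Weierstrass theorem shows that $\Delta\to0$ as $p\to\infty$. Our first main result says that the data-driven estimator reaches the limit zero.

**Theorem 2.** *For every density satisfying (4.1),*

$$J(\tilde f_n,f)/J_{n,opt}\to0.$$

*Proof.* Following a standard device of regular variation, put

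$$\Phi(z)=\frac1{\Gamma(\rho)}\int_0^1e^{-sz}R(1/s)\,\frac{ds}s.$$

Substituting $s=t/y$ and using Potter's bound gives $\Phi(y)\sim R(y)$ as $y\to\infty$. Since $|\Phi(z)|\le\Phi(\operatorname{Re}z)$, we have $\|\Phi\|_{\pi/4,\rho'}<\infty$ for $0<\rho'<\rho$. Thus (3.4) holds with $\Phi_i=b_i\Phi$ and $r_j=o(R(j))$.

Choose a noninteger $\rho'<\rho$ with $2\rho'-1>1-1/(2\rho)$. This is possible because $2\rho>1$. Fix $\varepsilon>0$ and take $A\in\mathcal A_n$ with $U_0=U_1=L$, with $\gamma_0=\gamma_1$ a sufficiently large fixed integer, and with $\varepsilon m_n\le m\le2\varepsilon m_n$. By (3.5), the bias term is

$$O(n^{1-2\rho'})+o(mR(m)^2)=o(m_n/n).$$

Put $\nu=\max(1-\rho,0)$. The $O(L^2)$ nonzero points of $A$ satisfy $|a|\le1-1/n$, so each has $f[a]\le n^{\nu+o(1)}$. By Lemma 1 the variance is at most $(C\varepsilon m_n+n^{\nu+o(1)})/n$, with $C$ independent of $\varepsilon$.

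By the Hausdorff–Young inequality, $f\in L^s$ whenever $\nu<1/s\le1/2$. Hölder's inequality gives $v_n(f)\le\|f\|_s(n^2L^3)^{1/s}$, and so $v_n(f)\le n^{2\nu+o(1)}$.

Now $2\nu<1/(2\rho)$, because $4\rho(1-\rho)<1$. Therefore $n^{2\nu+o(1)}=o(m_n)$, and Lemma 3 yields $\limsup nJ(\tilde f_n,f)/m_n\le C\varepsilon$. Let $\varepsilon\to0$ and apply Lemma 4. ∎

## 5. Densities That Are Smooth Up to the Endpoints

Under the smoothness assumption of Hart's Theorem 6, the ratio in Theorem 2 decays polynomially. The exponent $4k/(4k+1)$ below is familiar from the boundary corrections mentioned in Section 1. We record it to show that $\tilde f_n$ needs no such correction.

**Theorem 3.** *Suppose that, for some $k\ge1$, $f^{(2k-1)}$ is absolutely continuous on $[0,\pi]$ and $f^{(2k)}$ is square integrable. Then $J(\tilde f_n,f)=o(n^{-4k/(4k+1)})$. If, in addition, the odd derivatives of order below $2k-1$ vanish at both endpoints and $f^{(2k-1)}$ is nonzero at one or both endpoints, then*

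$$J(\tilde f_n,f)/J_{n,opt}=o\big(n^{-1/\{4k(4k+1)\}}\big).$$

*Proof.* Repeated integration by parts gives

$$\phi_j=\sum_{l=1}^k(-1)^lj^{-2l}\{f^{(2l-1)}(0)-(-1)^jf^{(2l-1)}(\pi)\}+r_j,\qquad\sum_j j^{4k}r_j^2<\infty.$$

This is (3.4) with $\|\Phi_i\|_{\pi/4,3/2}<\infty$. Choose $A$ as in the preceding proof, but with $m$ between $\varepsilon n^{1/(4k+1)}$ and twice that number. The bias term is $O(n^{-2})+o(m^{-4k})$. Since $f$ is bounded, the variance is at most $C(m+L^2)/n$, and $v_n(f)\le C$. Lemma 3 gives the first assertion on letting $\varepsilon\to0$.

Under the additional conditions (4.1) holds with $R(j)=j^{-2k}$. Lemma 4 then gives $J_{n,opt}\asymp n^{-1+1/(4k)}$. ∎

## 6. Densities With Holomorphic Fourier Coefficients

Let $\mathcal F=\mathcal F(\theta,\rho_0,\rho_1,Q)$ be the class of densities satisfying (3.4) with

$$\|\Phi_i\|_{\theta,\rho_i}\le Q,\qquad|r_j|\le Qe^{-j/Q}.$$

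Here $0<\theta<\pi/2$ and $\rho_i>1/2$. We allow $\rho_i=\infty$, meaning that $\Phi_i=0$.

For example, let $f=h_1+x^{\alpha_0}(\pi-x)^{\alpha_1}h_2$, where $\alpha_i>-1/2$ and $h_1,h_2$ are real-analytic on $[0,\pi]$. In $\phi_j=\operatorname{Re}\int_0^\pi e^{ijx}f(x)\,dx$, move the path to the other three sides of a rectangle of small height $\eta$. This gives (3.4) with $r_j=O(e^{-\eta j})$ and

$$\Phi_0(z)=-\int_0^\eta e^{-sz}\operatorname{Im}f(is)\,ds,\qquad\Phi_1(z)=\int_0^\eta e^{-sz}\operatorname{Im}f(\pi+is)\,ds.$$

Hence, for each $\theta$, $f$ belongs to a class $\mathcal F$ with $\rho_i=1+\min(\alpha_i,1)$.

For $f_*\in\mathcal F$, let $\mathcal N_\delta$ be the set of densities whose coefficients differ from those of $f_*$ by $\Phi_0(j)+(-1)^j\Phi_1(j)$, with $\|\Phi_i\|_{\theta,\rho_i}\le\delta$. Define

$$\mathcal R_n(\delta)=\inf_{\hat f}\sup_{f\in\mathcal N_\delta}J(\hat f,f),\qquad D(f)=\frac1{4\pi\theta}\Big(\frac{f(0)}{2\rho_0-1}+\frac{f(\pi)}{2\rho_1-1}\Big).$$

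The infimum is over all estimators, including those that depend on $f_*$ and on the parameters of the class.

Lower bounds will come from the van Trees inequality (Gill and Levit 1995), in the following form. Let $e_1,\dots,e_N$ be bounded orthonormal functions with integral zero. Suppose that $f_\xi=f_*+\sum\xi_ke_k\ge c>0$ for all $\xi\in[-\tau,\tau]^N$. Then

$$\inf_{\hat f}\sup_\xi J(\hat f,f_\xi)\ge\sum_{k=1}^N\Big(n\sup_\xi\int\frac{e_k^2}{f_\xi}+\frac{\pi^2}{\tau^2}\Big)^{-1}.\tag{6.1}$$

To obtain (6.1), give the $\xi_k$ independent priors with density $\tau^{-1}\cos^2(\pi\xi_k/2\tau)$, whose Fisher information is $\pi^2/\tau^2$. Apply the van Trees inequality to each estimator $\langle\hat f-f_*,e_k\rangle$, and sum using Bessel's inequality.

The functions $e_k$ will come from a cluster of complex points. We need the following separation estimate, proved in the Appendix.

**Lemma 5.** *Fix $\rho>1/2$ and $0<\vartheta<\pi/2$. Put $\psi=\pi/2-\vartheta$ and $p=\lfloor(2\rho-1)U^2/(8\pi\vartheta)\rfloor$. With $u_k$ as in (2.2), let $\mathcal C^*$ consist of the points $\tanh\{(u_k\pm i\psi)/2\}$ for which $u_k\ge\sqrt U$. Then $|\mathcal C^*|\sim2p$ as $U\to\infty$. For large $U$, and each $a\in\mathcal C^*$ corresponding to $u_k$,*

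$$\prod_{b\in\mathcal C^*,\,b\ne a}\Big|\frac{a-b}{1-\bar ba}\Big|\ge U^{-C}e^{-(\rho-1/2)(U-u_k)},$$

*where $C$ depends only on $\rho$ and $\vartheta$.*

We can now give the second main result.

**Theorem 4.** *Let $\rho_0,\rho_1>1$.*

*(a) Uniformly in $f\in\mathcal F$,*
$$J(\tilde f_n,f)\le\{D(f)+o(1)\}(\log n)^2/n.$$

*(b) If $f_*\in\mathcal F$ is positive on $[0,\pi]$, then for every $\delta>0$,*
$$\mathcal R_n(\delta)\ge\{D(f_*)+o(1)\}(\log n)^2/n.$$

*Since $|D(f)-D(f_*)|\le C\delta$ on $\mathcal N_\delta$, the local asymptotic minimax constant at such an $f_*$ is $D(f_*)$, and $\tilde f_n$ attains it.*

*Proof.* In both parts the cluster at an endpoint with $\rho_i=\infty$ is omitted.

(a) Fix nonintegers $\rho_i'\in(1,\rho_i)$ and numbers $\gamma_i'>(2\rho_i'-1)/(4\pi\theta)$. Take $A\in\mathcal A_n$ with $L^{3/2}\le m\le2L^{3/2}$, and with $\beta_i,\gamma_i$ obtained by rounding $1/(2\rho_i'-1)$ and $\gamma_i'$ up to multiples of $1/q$. By (3.5) the bias term is $O(1/n)$, uniformly on $\mathcal F$.

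The $|\phi_j|$ have a common summable majorant on $\mathcal F$. So the densities are uniformly bounded, and $f[a]$ tends uniformly to $f(0)$ as $a\to1$ and to $f(\pi)$ as $a\to-1$. All but $o(p_i)$ points of each cluster have $u_k\ge\sqrt{U_i}$. Also $\int|\omega_A|=O(\log\Lambda_A)=O(L)$. Hence (3.3) gives

$$nJ(\hat f_{n',A},f)=p_0f(0)+p_1f(\pi)+o(L^2),\qquad p_i\sim\frac{\gamma_i'L^2}{(2\rho_i'-1)^2}.$$

In Lemma 3 we have $q^7Lv_n(f)=o(L^2)$ uniformly. Now let $\rho_i'\to\rho_i$ and $\gamma_i'\to(2\rho_i-1)/(4\pi\theta)$.

(b) Fix $\vartheta\in(\theta,\pi/2)$ and $\varepsilon\in(0,1)$. Let $\mathcal C_i^*$ be the list of Lemma 5 for $\rho_i$ and $U_i=(1-\varepsilon)L/(2\rho_i-1)$. Put $A=\mathcal C_0^*\cup(-\mathcal C_1^*)$. The two parts have sizes

$$N_i\sim\frac{(1-\varepsilon)^2L^2}{4\pi\vartheta(2\rho_i-1)}.$$

We first show that $\mathcal N_\delta$ contains a cube in $f_*+V_A$ of side much larger than $n^{-1/2}$. A real sequence $y\in\mathcal K_A$ can be written as $\sum_a\lambda_ag_a$ with $\lambda_{\bar a}=\bar\lambda_a$. Applying (3.1) to the list $A\setminus\{a\}$ gives

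$$|\lambda_a|\le\|y\|(1-|a|^2)^{1/2}\prod_{b\ne a}\Big|\frac{1-\bar ba}{a-b}\Big|.$$

If $a$ and $b$ lie in different clusters, then

$$1-\Big|\frac{a-b}{1-\bar ba}\Big|^2=\frac{(1-|a|^2)(1-|b|^2)}{|1-\bar ba|^2}=O(e^{-c\sqrt L}),$$

so these factors together contribute $1+o(1)$. For $a=\tanh\{(u\pm i\psi)/2\}\in\mathcal C_0^*$ we have $1-|a|^2\le Ce^{-u}$. Lemma 5 therefore gives

$$|\lambda_a|\le L^Cn^{(1-\varepsilon)/2}e^{-\rho_0u}\|y\|.$$

Moreover $a=e^{-s}$ with $s=2e^{-u\mp i\psi}\{1+O(e^{-2u})\}$. Since $\psi+\theta<\pi/2$, we have $\operatorname{Re}(sz)\ge ce^{-u}|z|$ on $S_\theta$, and so $|z|^{\rho_0}|e^{-s(z-1)}|\le Ce^{\rho_0u}$ there. Put $\Phi_0(z)=\sum_{a\in\mathcal C_0^*}\lambda_aa^{z-1}$, and treat the other cluster in the same way. We obtain $y_j=\Phi_0(j)+(-1)^j\Phi_1(j)$ with

$$\|\Phi_i\|_{\theta,\rho_i}\le L^Cn^{(1-\varepsilon)/2}\|y\|.\tag{6.2}$$

Let $(e_k)$ be an orthonormal basis of $V_A$, and take $\tau=n^{-1/2+\varepsilon/4}$. For the perturbations $f_\xi-f_*$, the norms in (6.2) are $O(L^Cn^{-\varepsilon/4})$, uniformly in $\xi$. Since $\rho_i>1$, it follows that $\sup_{\xi,x}|f_\xi-f_*|\to0$. Thus $f_\xi\in\mathcal N_\delta$ for all $\xi$ when $n$ is large.

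Next we bound the information in (6.1). Build the basis by adjoining the conjugate pairs $\{a,\bar a\}$ one at a time. Subtracting two instances of the identity in (3.2) shows that the two new functions satisfy $e_k^2\le(2/\pi)(P_a+P_{\bar a})$. For $a\in\mathcal C_0^*$ and $x\ge u^2e^{-u}$, this bound is at most $Ce^{-u}/x^2$. Hence $e_k^2$ has mass at most $Cu^{-2}$ outside $[0,u^2e^{-u}]$, and

$$\sup_\xi\int\frac{e_k^2}{f_\xi}\le\frac{1+o(1)}{\inf\{f_*(x):0<x\le u^2e^{-u}\}}+\frac C{u^2}.\tag{6.3}$$

As $u\ge\sqrt{U_0}$, the right side tends to $1/f_*(0)$ uniformly over the cluster. The other cluster gives $1/f_*(\pi)$. Since $\tau^{-2}=o(n)$, (6.1) yields

$$n\mathcal R_n(\delta)\ge(1+o(1))\{N_0f_*(0)+N_1f_*(\pi)\}.$$

Let $\varepsilon\to0$ and $\vartheta\to\theta$. ∎

The density in Hart's simulation study has $\phi_j=(1+j^2/4)^{-1}$. It satisfies the conditions with $\rho_0=2$, $\rho_1=\infty$ and any $\theta<\pi/2$. Therefore $J(\tilde f_n,f)\le(f(0)+o(1))(\log n)^2/(6\pi^2n)$, while both $J_{n,opt}$ and the MISE in Hart's Theorem 6 are of order $n^{-3/4}$.

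When $\rho\le1$ the density can be unbounded, and the minimax rate changes.

**Theorem 5.** *Let $\rho_0=\rho\in(1/2,1]$, $\rho_1=\infty$ and $\delta>0$. Suppose $f_*\in\mathcal F$ is bounded away from zero and has coefficients asymptotic to $Kj^{-\rho}$, $K>0$.*

*(a) If $\rho=1$, then*

$$\frac{K+o(1)}{6\pi^2\theta}\,\frac{(\log n)^3}n\le\mathcal R_n(\delta)\le\sup_{f\in\mathcal N_\delta}J(\tilde f_n,f)\le\frac{K+\delta+o(1)}{6\pi^2\theta}\,\frac{(\log n)^3}n.$$

*(b) If $\rho<1$, then $\mathcal R_n(\delta)\asymp n^{-2+1/\rho}$. This rate is attained by $\hat f_{n,A}$ with $A$ depending only on $n$, $\rho$ and $\theta$.*

*Proof.* For $f\in\mathcal N_\delta$, Cauchy's estimate gives $|\Phi_0'(y)|\le Cy^{-\rho-1}$ for $y\ge1$. Summation by parts then gives

$$\Big|\sum_{j>T/x}\Phi_0(j)\cos jx\Big|\le CT^{-\rho}x^{\rho-1},\qquad T\ge1,\ 0<x\le\pi.\tag{6.4}$$

(a) By (6.4) with $T=1$, $f(x)=(2/\pi)\sum_{j\le1/x}\phi_j+O(1)$. Hence $f(x)\le C\log(2\pi/x)$ on $\mathcal N_\delta$, and $f_*(x)\sim(2K/\pi)\log(1/x)$ as $x\to0$.

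Choose $A$ as in Theorem 4(a), now with $\rho_0'\in(3/4,1)$. The bias term is $O(1/n)$, and $\int|\omega_A|f=O(L^2)$. Splitting the integral at $x=1/(n^2L^3)$ shows that $v_n(f)=O(L)$. From the series for $f[a]$, uniformly on $\mathcal N_\delta$,

$$f[\tanh(u/2)]\le(2/\pi)(K+\delta+o(1))u\qquad(u\to\infty).$$

Since $\sum_ku_k\sim p_0U_0/3$, Lemmas 1 and 3 give

$$nJ(\tilde f_n,f)\le\frac2{3\pi}(K+\delta+o(1))\,p_0U_0.$$

The limit of $p_0U_0/L^3$ can be made arbitrarily close to $1/(4\pi\theta)$, which proves the upper bound.

For the lower bound, use the cube from Theorem 4(b), constructed with an index $\rho'>1$ in place of $\rho_0$. It lies in $\mathcal N_\delta$ for large $n$. The right side of (6.3) is now $(1+o(1))\pi/(2Ku)$, and $\tau^{-2}=o(n/L)$. So (6.1) gives $n\mathcal R_n(\delta)\ge(1+o(1))2KN_0U_0/(3\pi)$. Let $\rho'\to1$, $\varepsilon\to0$ and $\vartheta\to\theta$.

(b) Take $m=\lceil L^{3/2}\rceil$ zeros and one cluster with $U=L/\rho$ and $p=\lceil\gamma U^2\rceil$, where $\gamma$ is as in Lemma 2. The bias term is $O(n^{-2+1/\rho})$. Since $f[\tanh(u/2)]\le Ce^{(1-\rho)u}$, the variance is at most

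$$\frac Cn\Big(m+e^{(1-\rho)U}\sum_{k\ge0}e^{-c\sqrt k}\Big)=O(n^{-2+1/\rho}).$$

For the lower bound, regard the terms $j\le T/x$ of the series for $f_*$ as a Riemann sum, and then let $T\to\infty$ in (6.4). This shows that, as $x\to0$,

$$x^{1-\rho}f_*(x)\to\frac{2K}\pi\int_0^\infty y^{-\rho}\cos y\,dy=\frac{2K}\pi\Gamma(1-\rho)\sin\frac{\pi\rho}2>0.$$

Thus $f_*(x)\ge cx^{\rho-1}$ on $(0,\pi]$. Put $h=n^{-1/\rho}$ and $a=e^{-h}$. Apply (6.1) with $N=1$, $e_1=(P_a-1)/\|P_a-1\|$ and $\tau=\varepsilon h^{\rho-1/2}$.

We have $\|P_a-1\|^2\asymp1/h$ and $P_a(x)\le Ch/(h^2+x^2)$. It follows that $\tau|e_1(x)|\le C\varepsilon x^{\rho-1}$. The coefficients of $\tau e_1$ are the values of a multiple of $e^{-hz}$ whose norm $\|\cdot\|_{\theta,\rho}$ is at most $C\varepsilon$. For small fixed $\varepsilon$, therefore, $f_\xi\in\mathcal N_\delta$ and $f_\xi\ge f_*/2$. Consequently $\int e_1^2/f_\xi\le Ch^{1-\rho}$, and

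$$\mathcal R_n(\delta)\ge c\,(nh^{1-\rho}+h^{1-2\rho})^{-1}=\tfrac c2\,n^{-2+1/\rho}.\qquad∎$$

## 7. Concluding Remarks

For the holomorphic classes of Section 6, the local minimax risk is of order $n^{-2+1/\rho}$, $(\log n)^3/n$ or $(\log n)^2/n$ according as $\rho<1$, $\rho=1$ or $\rho>1$. When $\phi_j\sim Kj^{-\rho}$, the best window has MISE of order $n^{-1+1/(2\rho)}$ in all three cases.

Regular variation alone gives no uniform rate in Theorem 2, for any estimator. To see this, let $\rho>1$, let $f_*$ be positive with coefficients $\phi_j^*\sim Kj^{-\rho}$, and let $0<\eta_n\to0$. Put $N_n=\lceil\eta_nn^{1/(2\rho)}\rceil$ and

$$\varepsilon_j=2\sup\{N_n^\rho n^{-1/2}:N_n\ge j\},$$

with $\sup\emptyset=0$, so that $\varepsilon_j\to0$. Apply (6.1) to the first $N_n$ normalized cosines with $\tau=n^{-1/2}$. The perturbations tend to zero uniformly, and their coefficients are at most $\varepsilon_jj^{-\rho}$ in modulus. Hence the minimax risk over densities with $|\phi_j-\phi_j^*|\le\varepsilon_jj^{-\rho}$ is at least $c\eta_nn^{-1+1/(2\rho)}$ for large $n$.

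We have not shown that $\tilde f_n$ itself attains the rate in Theorem 5(b). The comparisons are asymptotic, and we make no claim about small samples. Like Hart's estimator, $\tilde f_n$ may take negative values. Projecting it in $L^2$ onto the set of densities cannot increase its error.

## Appendix

Weighted estimates for Blaschke products of the kind below go back to Newman (1964) and Ganelius (1979). We give direct proofs because the constants in the exponents determine $D(f)$.

For $x\ne0$ and $|v|\le\pi$ put

$$G(x,v)=-\log\Big|\tanh\frac{x+iv}2\Big|=\frac12\log\frac{\cosh x+\cos v}{\cosh x-\cos v}=2\sum_{l\text{ odd}}\frac{e^{-l|x|}\cos lv}l.$$

This function decreases in $|v|$. Termwise integration gives

$$\int_{-\infty}^\infty G(x,v)\,dx=4\sum_{l\text{ odd}}\frac{\cos lv}{l^2}=\pi\Big(\frac\pi2-|v|\Big).\tag{A.1}$$

If $g$ has total variation $\operatorname{TV}(g)$, comparison of a sum with $\int_0^pg(U(1-\sqrt{y/p}))\,dy$ gives

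$$\Big|\sum_{k=0}^{p-1}g(u_k)-\frac{2p}{U^2}\int_0^Ug(x)(U-x)\,dx\Big|\le\operatorname{TV}(g).\tag{A.2}$$

**Proof of Lemma 2.** We may assume $\|\Phi\|_{\theta,\rho}=1$. Choose $\vartheta<\theta'<\theta$ with $\mu:=2\pi\gamma\vartheta>\rho-1/2$. Then choose $\psi$ with $\pi/2-\theta'<\psi<v_0:=\pi/2-\vartheta$.

*Step 1: a mixture of geometric sequences.* The function $\Psi(z)=\Phi(z+\frac12)$ satisfies $|\Psi(z)|\le|z|^{-\rho}$ for $|\arg z|<\theta$. Let $r=\lfloor\rho\rfloor$, so that $\rho-1<r<\rho$. For $y>0$, Cauchy's formula gives

$$\Psi(y)=\sum_\pm\frac{\pm1}{2\pi i}\int_0^{\infty e^{\pm i\theta'}}\frac{(z/y)^r}{y-z}\,\Psi(z)\,dz,$$

since the contributions of small and large arcs vanish. Let $\mathcal E(\zeta)=e^\zeta-\sum_{k<r}\zeta^k/k!$. For $\arg z=\pm\theta'$,

$$\frac{(z/y)^r}{y-z}=\int_0^{\infty e^{\pm i\psi}}e^{-sy}\,\mathcal E(sz)\,ds.$$

Here $sz$ lies on a ray in the open left half-plane. On that ray $\mathcal E(\zeta)$ is $O(|\zeta|^r)$ at zero and $O(|\zeta|^{r-1})$ at infinity. Hence $\int|\mathcal E(sz)||z|^{-\rho}|dz|=C|s|^{\rho-1}$, and Fubini's theorem gives

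$$\Psi(y)=\sum_\pm\int_0^\infty\exp(-\sigma e^{\pm i\psi}y)\,w_\pm(\sigma)\,d\sigma,\qquad|w_\pm(\sigma)|\le C\sigma^{\rho-1}.$$

Set $y=j-\frac12$, $s=\sigma e^{\pm i\psi}$ and $t=e^{-s}$. Then $(\Phi(j))_j$ is an integral of the sequences $e^{-s/2}g_t$. These have norm $\{2\sinh(\sigma\cos\psi)\}^{-1/2}\le C\sigma^{-1/2}$, and the integral converges absolutely in $\ell^2$. By (3.1),

$$\operatorname{dist}\big((\Phi(j))_j,\mathcal K_A\big)\le C\sum_\pm\int_0^\infty\sigma^{\rho-3/2}|B_A(t)|\,d\sigma.\tag{A.3}$$

*Step 2: the Blaschke product.* We claim that

$$|B_A(t)|\le C\min\{1,(\sigma e^U)^{-\mu}\}.\tag{A.4}$$

The bound by 1 is immediate. Write $t=\tanh\{(u+iv)/2\}$, so that $e^{u+iv}=\coth(s/2)=(2/s)\{1+O(\sigma^2)\}$ as $\sigma\to0$. There is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$, we have $u\ge0$, $|v|\le v_0$ and $|u-\log(2/\sigma)|\le1$.

The factor of $B_A(t)$ belonging to $\tanh(u_k/2)$ has modulus $\exp\{-G(u-u_k,v)\}$. Each zero contributes $|t|=e^{-\sigma\cos\psi}$. The function $G(\cdot,v_0)$ is positive, has bounded variation, and is at most $Ce^{-|x|}$. So for $\sigma\le\sigma_0$, (A.2) and (A.1) give

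$$\begin{aligned}-\log|B_A(t)|&\ge m\sigma\cos\psi+2\gamma\int_0^\infty G(u-x,v_0)(U-x)\,dx-C\\&\ge m\sigma\cos\psi+\mu(U-u)-CUe^{-u}-C.\end{aligned}$$

In the first line we used that the integrand is negative for $x>U$. In the second we added and subtracted the integral over $x<0$. Since $e^{-u}\le C\sigma$, the term $m\sigma\cos\psi$ absorbs $CUe^{-u}$ once $m/U$ is large enough. This proves (A.4) for $\sigma\le\sigma_0$.

For $\sigma>\sigma_0$ the zeros alone suffice, because $m\sigma\cos\psi\ge\mu(U+\log\sigma)$ when $m/U$ is large enough.

Finally insert (A.4) in (A.3). Since $0<\rho-1/2<\mu$, the integral is at most $Ce^{-(\rho-1/2)U}$. ∎

**Proof of Lemma 5.** The proportion of indices with $u_k<\sqrt U$ tends to zero, so $|\mathcal C^*|\sim2p$.

For $a=\tanh\alpha$ and $b=\tanh\beta$,

$$\Big|\frac{a-b}{1-\bar ba}\Big|=\Big|\frac{\sinh(\alpha-\beta)}{\cosh(\alpha-\bar\beta)}\Big|.$$

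The factor $b=\bar a$ is therefore $\sin\psi$. The two factors belonging to $u_l$, $l\ne k$, have product $\exp\{-H(u_k-u_l)\}$, where

$$H(x)=\frac12\log\frac{\cosh x+\cos2\psi}{\cosh x-1}+\frac12\log\frac{\cosh x+1}{\cosh x-\cos2\psi}=G(x,0)+G(x,2\psi).$$

The function $H$ is positive, even and decreasing in $|x|$. It has a logarithmic singularity at zero and decays exponentially. By (A.1), $\int H=2\pi\vartheta$.

The $u_l$ are at least $U/(2p)\ge c/U$ apart. So we may truncate $H$ at the level $H(U/2p)=O(\log U)$ without changing the terms $l\ne k$. Apply (A.2) to the truncated function and use $U-x\le U-u_k+|x-u_k|$. This gives

$$\sum_{l\ne k}H(u_k-u_l)\le\frac{2p}{U^2}\,2\pi\vartheta\,(U-u_k)+O(\log U)\le(\rho-\tfrac12)(U-u_k)+O(\log U).$$

Omitting the indices with $u_l<\sqrt U$ only decreases the sum. ∎
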